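# Pooled Certification of Rarity Profiles: The Sharp Information Limit with Many Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A structural causal profile averages over treatment–context cells, and an average can be known when none of its terms is. The GeoRARE certification theorem bounds profile uncertainty by the reference mass of cells that cannot be resolved one at a time. With $S$ contexts, it asks for information $I$ of order $\log S$ per cell. We construct a finite-sample band that covers the whole profile, retains the GeoRARE width guarantee, and also pools unresolved contexts. For diffuse reference weights and adequately sampled cells, its width tends to zero once $I\log S\to\infty$, and this condition is necessary. When $1/\log S\ll I\ll\log S$, the smallest worst-case expected width of an honest interval is
$$\exp\{-(1+o(1))\sqrt{I\log S}\}.$$
The leading constant is exact, and it is attained without knowledge of $I$. For unequal allocations, radii and reference weights, upper and lower bounds determine the logarithm of the optimal width up to constants.

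## 1 Introduction

A study may contain many contexts and too few observations to decide, in any one of them, whether treatment changes a topological signature. The scientific question often concerns how much of the reference population is affected. That question can be easier than finding the affected contexts.

GeoRARE (Anonymous, n.d.) expresses it through a profile $\Theta_\Psi(d,r)$ indexed by treatment and context rarity. Its Theorem 1 gives a simultaneous band whose width is controlled by the mass of cells with $n\pi_{az}\rho_{az}^2\le4\log(2MJS/\alpha)$. Its lower bound shows that certification can fail when $n\pi_{az}\rho_{az}^2\to0$. These statements are matched only up to logarithms and constants, with the number of contexts fixed.

**Contribution.** When contexts are numerous, the logarithm belongs in the denominator. Theorem 1 gives a band of accuracy $O(e^{-t})$ for which a typical cell needs information about $t^2/\log S$. Theorem 3 gives a lower bound with the same leading constant. Corollaries 4 and 5 turn these results into a characterization for heterogeneous designs and an exact exponent for diffuse ones. Coverage holds for all outcome laws, including those on a signature boundary.

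The closest earlier results concern populations of coins. Following Tian et al. (2017), Vinayak et al. (2019) showed that $S$ coins tossed $N$ times each reveal their bias distribution at Wasserstein resolution $1/\sqrt{N\log S}$, over a range of $N\gtrsim\log S$. The preprint arXiv:2612.48663 obtains minimax rates at this resolution for threshold functionals under a margin condition, and also treats confidence intervals. The scale $1/\log S$ is therefore not new for exchangeable coins. Lee & Valiant (2021) estimate the fraction of positive coins with a known gap and adaptive tosses, and arXiv:2612.13478 studies masses of separated blocks in Gaussian mixtures. Brennan et al. (2020), Ignatiadis & Wager (2022) and Heller & Solari (2023) give confidence statements that combine evidence across weak coordinates.

To our knowledge, the exact exponent is new even for a single threshold. We prove it for multinomial signatures and their pairwise contrasts, with one band for all real rarity degrees. The cell laws are fixed and need not be exchangeable.

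Our proofs use the duality between polynomial approximation and moment matching (Lepski et al., 1999; Cai & Low, 2011). Wu & Yang (2019) obtained a similar square-root exponent for support size by Chebyshev extrapolation. Two estimates make the upper bound sharp here. One is a smoothing kernel whose misclassification probability is dominated by its abstention probability. The other bounds the second moment of the unbiased estimator of a bounded polynomial on a simplex.

## 2 Profiles, radii, and reference depth

We observe $n$ independent copies of $(Z,A,Y)$, with $S$ contexts, $J\ge2$ arms and $M\ge2$ outcome vertices. Put $\pi_{az}=\mathbb P(A=a,Z=z)>0$ and $\pi_z=\sum_a\pi_{az}$. Under consistency and $Y(a)\perp A\mid Z$, outcomes in cell $(a,z)$ follow the causal law $u_{az}\in\Delta_{M-1}$. A *model* is any array of such laws.

The signature $\Psi(u)$ is a nonconstant vector-valued function of $u$ that depends only on the occupied set $\{v:u_v\ge c\}$, where $0<c<1$. Betti numbers of the induced complex are an example. Its range has diameter $D$. For fixed positive reference masses, let $q_d(a\mid z)\propto p_{a|z}^d$ and $\nu_r(z)\propto h_z^r$ be probability vectors. The profile and the contrast mass of a cell are
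$$\Theta_\Psi(d,r)=\sum_z\nu_r(z)\sum_{a,b}q_d(a\mid z)q_d(b\mid z)\|\Psi(u_{az})-\Psi(u_{bz})\|^2,$$
$$w_{az}(d,r)=\nu_r(z)\,q_d(a\mid z)\{1-q_d(a\mid z)\}.$$
Note that $\sum_{a,z} w_{az}\le1$.

GeoRARE uses the $\ell_\infty$ distance $\rho(u)$ from $u$ to the laws with another signature. Write $\ell_\alpha=\log(2MJS/\alpha)$ and $\gamma_n=\sum_{a,z}e^{-n\pi_{az}/8}$. With probability at least $1-\alpha-\gamma_n$, its band has width at most
$$\mathcal B_n(d,r)=D^2\sum_z\nu_r(z)\Big[1-\Big\{\sum_{a:\ n\pi_{az}\rho(u_{az})^2>4\ell_\alpha}q_d(a\mid z)\Big\}^2\Big].\tag{1}$$

Sharp constants require a radius suited to multinomial noise. Define
$$\sigma(u)=\inf_{u':\,\Psi(u')\ne\Psi(u)}2\Big\{1-\Big(\sum_v\sqrt{u_vu'_v}\Big)^2\Big\}^{1/2},\qquad I_{az}=n\pi_{az}\,\sigma(u_{az})^2.\tag{2}$$
Always $2\rho\le\sigma\le2$. Near a boundary where a single coordinate crosses $c$, we have $\sigma\sim\rho/\sqrt{c(1-c)}$ (Appendices A.1 and B.1).

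Finally, label the contexts so that $h_1\ge\dots\ge h_S$, breaking ties arbitrarily. The *reference depth* of context $z$ and its logarithm are
$$\kappa_z=\min(z,S+1-z),\qquad\Lambda_z=\log\kappa_z.$$
Every degree $r$ satisfies $\nu_r(z)\le1/\kappa_z$. A deep context is thus always averaged with many others.

## 3 A pooled certification theorem with a matching lower bound

Fix $\alpha\in(0,1)$ and $\eta\in(0,1/2]$. Set
$$K=2^{13}/\eta^2,\qquad t_0=10(8/\eta)^3JM+\log(1/\alpha),$$
and define
$$T_z(t)=\begin{cases}\dfrac{t^2}{(1-\eta)^2\Lambda_z},&\Lambda_z\ge Kt,\\[2mm] Kt,&\Lambda_z<Kt,\end{cases}\qquad
\mathcal U(t)=\{(a,z):I_{az}\le T_z(t)\ \text{ or }\ n\pi_z<K\Lambda_z\}.\tag{3}$$

**Theorem 1 (Depth, radius, and pooled certification).** *There is a band $[L,U]\subseteq[0,D^2]$, constructed without knowledge of the radii or the allocation, with the following properties in every model.*

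1. *With probability at least $1-\alpha$, it contains $\Theta_\Psi(d,r)$ for all real $d,r$.*
2. *For each integer $t\ge t_0$, with probability at least $1-\alpha e^{-t}$ and jointly for all real $d,r$,*
$$U(d,r)-L(d,r)\le D^2\Big\{6\sum_{(a,z)\in\mathcal U(t)}w_{az}(d,r)+14e^{-t}\Big\}.\tag{4}$$
3. *With probability at least $1-\alpha-\gamma_n$, it covers the profile and has width at most $\mathcal B_n(d,r)$ for all real $d,r$.*

Part 3 retains the GeoRARE width bound with unchanged constants. Part 2 is the improvement. At fixed accuracy, the information threshold in (1) grows with $S$. The threshold $T_z(t)$ never exceeds $Kt$, and it tends to zero with depth. Since coverage is simultaneous, the endpoints also bound signed combinations of profile values chosen after seeing the data.

**Corollary 2 (Sample size for a prescribed width).** *Suppose all radii are positive, $t\ge t_0$ is an integer, and*
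$$n>\max_{a,z}\Big\{\frac{K\Lambda_z}{\pi_z},\ \frac{T_z(t)}{\pi_{az}\sigma(u_{az})^2}\Big\}.$$
*Then $\sup_{d,r}(U-L)\le14D^2e^{-t}$ with probability at least $1-\alpha e^{-t}$.*

For the converse, call an interval for $\Theta_\Psi(d,r)$ *honest* if it has coverage at least $1-\alpha$ in every model. Given information floors $\iota_{az}\ge0$, let
$$W^*(d,r)=\inf_{\mathcal I\text{ honest}}\ \sup_{\text{models with all }I_{az}\ge\iota_{az}}\mathbb E\,|\mathcal I|.$$
These intervals may be randomized and may depend on the floors, the allocation and $(d,r)$.

We say that $\Psi$ has a *wall* if some law has exactly one coordinate equal to $c$, and removing that vertex from its occupied set changes the signature. The path and cone examples in the GeoRARE lower bound have a wall at the center vertex.

**Theorem 3 (The limit of pooling).** *Suppose $\alpha<1/2$ and $\Psi$ has a wall. There is a constant $C=C(\alpha,\eta,J,\Psi)$ with the following property. If*
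$$n\pi_{az}\ge C(1+\Lambda_z+\iota_{az})\quad\text{for all }a,z,\tag{5}$$
*and $\epsilon_{az}=\exp\{-(1+\eta)\sqrt{\iota_{az}\Lambda_z}-C(1+\iota_{az})\}$, then for all $d,r$,*
$$W^*(d,r)\ge\frac1C\max\Big\{\sum_{a,z}w_{az}\epsilon_{az}^2,\ \ \sum_{a,z}w_{az}\epsilon_{az}-J\max_z\nu_r(z)\Big\}.\tag{6}$$

Condition (5) asks for logarithmically many expected observations per cell and for small prescribed radii. It allows the information floors to tend to zero. Appendices A and B contain the proofs.

## 4 Two consequences for the rarity surface

Throughout this section, $\alpha<1/2$, $J$ and a signature with a wall are fixed.

### 4.1 Heterogeneous designs

**Corollary 4 (One index governs certifiability).** *Let*
$$B(d,r)=\sum_{a,z}w_{az}(d,r)\exp\{-\iota_{az}-\sqrt{\iota_{az}\Lambda_z}\}.$$
*There is $C=C(\alpha,J,\Psi)$ such that, under (5),*
$$C^{-1}B^{C}\le W^*\le CB^{1/C}\quad\text{for all }d,r.$$
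*The band of Theorem 1 with $\eta=1/2$ attains the upper bound. In particular, along any sequence of such designs, $W^*\to0$ if and only if $B\to0$.*

The term $\iota_{az}$ reflects what a cell reveals by itself. The term $\sqrt{\iota_{az}\Lambda_z}$ is the gain from pooling.

### 4.2 The exact exponent

As $S\to\infty$, call the reference weights *diffuse* if $\sum_{a,z}w_{az}$ stays bounded away from zero and, for each $\eta\in(0,1)$, there is $b>0$ such that
$$\sum_{z:\,\kappa_z\le S^{1-\eta}}\nu_r(z)\le S^{-b}\quad\text{for all large }S.$$
The weights at $(d,r)=(0,0)$ are always diffuse.

**Corollary 5 (Sharp width).** *Let $S\to\infty$ with diffuse weights, a common floor $\iota_{az}=I$, and $\min_{a,z}n\pi_{az}/\log S\to\infty$. If $I\log S\to\infty$ and $I=o(\log S)$, then*
$$W^*(d,r)=\exp\{-(1+o(1))\sqrt{I\log S}\}.\tag{7}$$
*A simultaneous band that does not depend on $I$ attains this rate. If $I\log S$ stays bounded, then $W^*$ stays bounded away from zero.*

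In the range of (7), a model with all $I_{az}=I$ eventually has $\mathcal B_n=D^2$, so (1) is vacuous. For example, take $I=(\log S)^{-1/2}$. The information in every cell vanishes, yet the optimal width is $\exp\{-(1+o(1))(\log S)^{1/4}\}$. The GeoRARE impossibility example is unaffected, because both of its contexts have depth one.

The information requirement can also change along one surface. Take $h_z\propto1/z$ and uniform treatment references. For fixed $r<1$ the weights are diffuse, and $I\gg1/\log S$ suffices. For fixed $r>1$ the first context keeps positive mass, and Corollary 4 shows that $I\to\infty$ is necessary.

## 5 Discussion and conclusion

The mass of individually unresolved cells can greatly overstate profile uncertainty. With many contexts, the relevant quantity is information multiplied by logarithmic reference depth. In the range of (7), neither adaptation to the radii nor coverage of the whole surface changes the leading exponent.

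These results identify an information limit. The constants are large and unoptimized, and we claim no numerical gain in small designs. The theorems do not give the leading constant when $I\asymp\log S$, or a matching characterization when (5) fails. The upper bound permits growing $JM$ through $t_0$, whereas sharpness is proved at fixed geometry. We make no claim of computational efficiency.

## References

Agrawal, R. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020. arXiv:1904.02291.

Anonymous. GeoRARE: Certified rarity profiles for structural causal effects. Manuscript under review, n.d.

Brennan, J., Vinayak, R. K., and Jamieson, K. Estimating the number and effect sizes of non-null hypotheses. *ICML*, 2020.

Cai, T. T. and Low, M. G. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

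Dolph, C. L. A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. *Proceedings of the IRE*, 1946.

*Estimating majority-vote accuracy and other threshold metrics from few answers: Minimax rates.* arXiv:2612.48663.

Heller, R. and Solari, A. Simultaneous directional inference. arXiv:2301.01653, 2023.

Hoeffding, W. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 1948.

Ignatiadis, N. and Wager, S. Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association*, 2022.

Klimek, M. *Pluripotential Theory*. Oxford University Press, 1991.

Lee, J. C. H. and Valiant, P. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

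*Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates.* arXiv:2612.13478.

Tian, K., Kong, W., and Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.

Wichura, M. J. Inequalities with applications to the weak convergence of random processes with multi-dimensional time parameters. *Annals of Mathematical Statistics*, 1969.

Wu, Y. and Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

## Guide to the appendices

Appendix A builds the band from a smoothing kernel, a second-moment bound and a maximal inequality. Appendix B constructs the priors for the lower bound. Appendix C derives the results of Section 4.

## A Proof of Theorem 1 and Corollary 2

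Rescale so that $D=1$. Put $m=JM$ and $\delta=\eta/8\le1/16$. Then $K=128/\delta^2$, and every $t\ge t_0$ satisfies $t\ge10m\delta^{-3}$.

### A.1 Signatures on the sphere

For laws $u,u'$ and a vertex $v$, write $u_v=\sin^2\vartheta$ and $u'_v=\sin^2\vartheta'$ with angles in $[0,\pi/2]$. Cauchy–Schwarz gives
$$\sum_{v'}\sqrt{u_{v'}u'_{v'}}\le\cos(\vartheta-\vartheta').\tag{8}$$
Since $|u_v-u'_v|\le|\sin(\vartheta-\vartheta')|$, this proves $\sigma\ge2\rho$.

Let $\mathbb S\subset\mathbb R^m$ be the unit sphere, with geodesic distance $\angle$. Let $P_z\in\Delta_{m-1}$ be the law of $(A,Y)$ given $Z=z$, and put $x_z=\sqrt{P_z}\in\mathbb S$. Roots and squares of vectors are taken coordinatewise. Split $y\in\mathbb S$ into blocks $y_a\in\mathbb R^M$ and set
$$\psi_a(y)=\Psi(y_a^2/\|y_a\|^2),\qquad R_a(y)=\inf\{\angle(y,y'):\psi_a(y')\ne\psi_a(y)\}.$$
When $y_a=0$, let $\psi_a(y)$ be a fixed value in the range of $\Psi$. We use four facts.

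- **(G1)** If $\psi_a(y)\ne\psi_a(y')$, then $R_a(y)+R_a(y')\le\angle(y,y')$. Otherwise a point on the connecting geodesic would carry both labels.
- **(G2)** $R_a$ is 1-Lipschitz. This follows from the triangle inequality for equal labels and from (G1) for unequal labels.
- **(G3)** For each $x$ there is $y_0$ with $\angle(x,y_0)=R_a(x)$ and $R_a(y_0)=0$. Take a limit point of a minimizing sequence and apply (G1) and (G2).
- **(G4)** $R_a(x_z)\ge\frac12\sqrt{I_{az}/(n\pi_z)}$.

To prove (G4), suppose $\psi_a(y)\ne\Psi(u_{az})$. Then
$$\angle(x_z,y)\ge\operatorname{dist}(x_z,\mathbb Ry)\ge\operatorname{dist}((x_z)_a,\mathbb Ry_a)\ge\sqrt{\pi_{az}/\pi_z}\ \sigma(u_{az})/2.$$
The last step follows from (2) if $y_a\neq0$, and from $\sigma\le2$ if $y_a=0$.

### A.2 A polynomial kernel that abstains before it errs

Call a function on $\mathbb S$ *even* if changing the sign of any coordinate leaves it unchanged. Both $\psi_a$ and $R_a$ are even. The kernel below is a variant of the Chebyshev window of Dolph (1946).

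**Lemma 6.** *Let $t\ge10m\delta^{-3}$, let $j$ be an integer with $mj\ge t$, and put $\beta=t/\{2mj(1-2\delta)\}$. There are random points $V_x\in\mathbb S$, indexed by $x\in\mathbb S$, such that:*

*(a) for bounded even Borel $f$, the map $P\mapsto\mathbb Ef(V_{\sqrt P})$ is a polynomial of degree at most $mj$ on $\Delta_{m-1}$;*

*(b) $\mathbb P\{\angle(x,V_x)>\beta\}\le e^{-t}$;*

*(c) for every $a$ and $x$,*
$$\mathbb P\{\psi_a(V_x)\ne\psi_a(x),\ R_a(V_x)>\delta\beta\}\le\mathbb P\{R_a(V_x)\le\delta\beta\}+e^{-t}.$$

*Proof.* We have $\beta\le4/7<\pi/4$ and $H:=j\beta\ge5\delta^{-3}$. Moreover,
$$3600H^2/\delta\le e^{\delta^2H/2}.\tag{9}$$
Indeed, at $H=5\delta^{-3}$ this reads $\log90000+7\log(1/\delta)\le5/(2\delta)$, which holds for $\delta\le1/16$. Beyond that point $H^2e^{-\delta^2H/2}$ decreases.

Let $\mathsf U_{j-1}$ be the Chebyshev polynomial of the second kind, and put
$$G(\gamma)=j^{-1}\mathsf U_{j-1}(\cos\gamma/\cos\beta).$$
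Give $V_x$ a density proportional to $G(\angle(x,y))^{2m}$ on the hemisphere $\angle(x,y)\le\pi/2$.

*Part (a).* For even $f$, symmetry under $y\mapsto-y$ lets us integrate over the whole sphere. The normalizing constant does not depend on $x$. The integral is a polynomial in $x$ of degree at most $2m(j-1)$, and it is even in each coordinate. It is therefore a polynomial of degree at most $mj$ in $x^2$.

*Kernel estimates.* For $\gamma\le\beta$, define $\phi(\gamma)\ge0$ by $\cosh\phi=\cos\gamma/\cos\beta$. Then $G=\sinh(j\phi)/(j\sinh\phi)$, which decreases in $\gamma$. We have $\phi\le\tan\beta\le2\beta$ and $\sinh\phi\le2\phi$. Together with $\sinh y/y\ge e^y/(1+2y)$, these give
$$e^{j\phi}/(10H)\le G\le e^{j\phi}.\tag{10}$$
Also,
$$-\phi'(\gamma)=(\sin^2\beta/\sin^2\gamma-1)^{-1/2}\ge\frac{\gamma}{\sqrt{\beta^2-\gamma^2}}.$$
Consequently
$$\phi(\gamma)\ge\sqrt{\beta^2-\gamma^2},\qquad-\phi'(\gamma)\ge\gamma/\beta.\tag{11}$$

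For $\beta\le\gamma\le\pi/2$, write $\cos\gamma/\cos\beta=\cos\vartheta$. Then $|G|\le\min\{1,1/(j\sin\vartheta)\}$. If $\gamma\ge2\beta$, then
$$\sin^2\vartheta\ge\sin^2\gamma-\sin^2\beta\ge\tfrac12\sin^2\gamma\ge\gamma^2/9.$$
Since $1/j\le\beta$, it follows that $|G|\le3\beta/\gamma$ on all of $[\beta,\pi/2]$.

Normalize surface measure so that a cap of radius $s\le\pi/2$ has measure $\int_0^s\sin^{m-2}\gamma\,d\gamma$. This lies between $4^{-m}s^{m-1}$ and $s^{m-1}$.

*Part (b).* The integral of $G^{2m}$ over $\gamma>\beta$ is at most $9^m\beta^{m-1}$. By (10) and (11), its integral over $\gamma\le\delta\beta$ is at least
$$4^{-m}(\delta\beta)^{m-1}(10H)^{-2m}e^{2mH(1-\delta)}.$$
By (9), the ratio is at most
$$(3600H^2/\delta)^me^{-2mH(1-\delta)}\le e^{-2mH(1-2\delta)}=e^{-t}.$$

*Part (c).* Put $R=R_a(x)$ and $s=\delta\beta$. By (G1), the event on the left implies $\angle(x,V_x)\ge R+s$. If $R+s>\beta$, part (b) suffices.

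Otherwise take $y_0$ from (G3). The cap of radius $s/2$ around $y_0$ lies in $\{R_a\le s\}$ and within distance $R+s/2$ of $x$. By (11), $\phi(R+s/2)-\phi(R+s)\ge s^2/(4\beta)$. Hence
$$\frac{\mathbb P\{R+s\le\angle(x,V_x)\le\beta\}}{\mathbb P\{R_a(V_x)\le s\}}
\le\Big(\frac8\delta\Big)^m\Big\{\frac{G(R+s)}{G(R+s/2)}\Big\}^{2m}
\le\Big(\frac{800H^2}{\delta}e^{-\delta^2H/2}\Big)^m\le1.$$
Adding the tail probability from (b) proves (c). □

### A.3 The cost of estimating a bounded polynomial

**Lemma 7.** *Let $Q$ be a real polynomial of degree at most $k$, where $1\le k<N$, with $|Q|\le1$ on $\Delta_{m-1}$. From $N$ independent draws from $P$ one can form an unbiased estimator $\widehat Q$ of $Q(P)$ such that, for every $P$,*
$$\mathbb E\widehat Q^2\le\exp(\tau^2+2\tau\sqrt m),\qquad\tau=k/\sqrt{N-k}.$$

For a Chebyshev polynomial and $m=2$, Vinayak et al. (2019, Lemma 4.4) bound $|\widehat Q|$ by $(N+1)e^{k^2/N}$. Squaring that bound would lose the constant in (7).

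*Proof.* On the hyperplane $\sum_vP_v=1$, write $Q(P)=\mathsf Q(P,\dots,P)$ with $\mathsf Q$ symmetric and $k$-linear. Let $X_1,\dots,X_N$ be the observations as indicator vectors, and let $\widehat Q$ be the U-statistic with kernel $\mathsf Q$. Substituting $X_i=P+(X_i-P)$ gives the orthogonal decomposition of Hoeffding (1948), so
$$\mathbb E\widehat Q^2=\sum_{i=0}^k\binom ki^2\binom Ni^{-1}\zeta_i,\qquad\zeta_i=\mathbb E\,\mathsf Q(X_1-P,\dots,X_i-P,P,\dots,P)^2.$$

Let $g\in\mathbb C^m$ have independent circular Gaussian coordinates with $\mathbb E|g_v|^2=1$. Let $\xi$ be the projection of $g/\sqrt{N-k}$ orthogonally to $\sqrt P$, and put $\widetilde P_v=P_v+\sqrt{P_v}\,\xi_v$. Then $\sum_v\widetilde P_v=1$, and $\widetilde P-P$ has covariance $\operatorname{Cov}(X_1)/(N-k)$. Homogeneous polynomials in $g$ of different degrees are orthogonal. Wick's formula therefore gives
$$\mathbb E|Q(\widetilde P)|^2=\sum_{i=0}^k\binom ki^2\frac{i!}{(N-k)^i}\zeta_i\ge\mathbb E\widehat Q^2.\tag{12}$$

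We next bound $Q$ at the complex point $\widetilde P$. The bound is a case of the Lundin–Baran formula (see Klimek, 1991), and we include its proof. Choose a coordinatewise square root of $\widetilde P$. Its squared coordinates sum to one, so it equals $f\cosh y+\mathrm if'\sinh y$ for some real orthonormal $f,f'$ and some $y\ge0$. Here $\cosh2y=\|\widetilde P\|_1$.

The function $\theta\mapsto Q((f\cos\theta+f'\sin\theta)^2)$ is a trigonometric polynomial of degree at most $2k$, bounded by one on the real line. Its value at $\theta=\mathrm iy$ is $Q(\widetilde P)$. The maximum principle gives $|Q(\widetilde P)|\le e^{2ky}$.

By Cauchy–Schwarz,
$$\|\widetilde P\|_1\le\|\sqrt P+\xi\|=\sqrt{1+\|\xi\|^2}\le\cosh\|\xi\|.$$
Thus $|Q(\widetilde P)|^2\le e^{2\tau\|g\|}$. The norm $\|g\|$ has mean at most $\sqrt m$ and is a $2^{-1/2}$-Lipschitz function of $2m$ standard normal variables. A function $F$ of standard normals with Lipschitz constant $b$ satisfies $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2b^2/2}$. Apply this with $\lambda=2\tau$ and use (12). □

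### A.4 All rarity degrees at once

The next lemma combines summation by parts with the two-parameter maximal inequality of Wichura (1969), whose short proof is included.

**Lemma 8.** *Let $\xi_1,\dots,\xi_S$ be independent, centered and square-integrable. For any arms $a,b$,*
$$\Big\|\sup_{d,r}\Big|\sum_z\nu_r(z)q_d(a\mid z)q_d(b\mid z)\xi_z\Big|\Big\|_{L^2}\le32\Big(\sum_z\frac{\operatorname{Var}\xi_z}{\kappa_z^2}\Big)^{1/2}.$$

*Proof.* Put $g_z(d)=q_d(a\mid z)q_d(b\mid z)$. For $r\ge0$, the weights $\nu_z=\nu_r(z)$ are nonincreasing. With $\nu_{S+1}=0$,
$$\sum_j|j\nu_j-(j+1)\nu_{j+1}|\le\sum_j\{j(\nu_j-\nu_{j+1})+\nu_{j+1}\}\le2.$$
Summation by parts bounds the supremum over $r\geq0$ and $d$ by
$$2\max_j\sup_d\Big|\sum_{z\le j}g_z(d)\xi_z/z\Big|.$$

First replace each $g_z$ by the indicator of an upward half-line, possibly empty or all of $\mathbb R$, and let $M_j$ be the resulting supremum over $d$. Then $(M_j)$ is a nonnegative submartingale. Also, $M_S$ is bounded by a maximum of absolute partial sums of the $\xi_z/z$ in one fixed order. Two applications of Doob's inequality give
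$$\|\max_jM_j\|_{L^2}\le4\Big(\sum_z\operatorname{Var}\xi_z/z^2\Big)^{1/2}.$$

Each $g_z$ is log-concave, so $\mathbf 1\{g_z>s\}$ is a difference of two such indicators. Write $g_z=\int_0^1\mathbf 1\{g_z>s\}\,ds$ and apply Minkowski's inequality. Since $z\ge\kappa_z$, this gives the constant 16 for $r\ge0$. Reverse the order of the contexts for $r\le0$ and add the two bounds. □

### A.5 Construction, coverage, and width

Fix an integer $t\ge t_0$, and write $D_{abz}=\|\Psi(u_{az})-\Psi(u_{bz})\|^2$. For $s>0$ let $E_a(y)=\mathbf 1\{R_a(y)\le s\}$, which indicates abstention for arm $a$. For $a\ne b$ define the even functions
$$f_{ab}=\|\psi_a-\psi_b\|^2(1-E_a)(1-E_b),\qquad f^-_{ab}=f_{ab}-E_a-E_b,\qquad f^+_{ab}=f_{ab}+2E_a+2E_b.$$
They satisfy $|f^\pm_{ab}|\le4$. In context $z$, let $O_a(y)$ indicate that $E_a(y)=0$ and $\psi_a(y)\ne\psi_a(x_z)$. Pointwise,
$$f_{ab}-O_a-O_b\le D_{abz}\le f_{ab}+E_a+E_b+O_a+O_b.\tag{13}$$

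Let $N_z$ be the number of observations in context $z$. Given these counts, the context samples are independent, with laws $P_z$. Call $z$ *pooled* if $\Lambda_z\ge t/\delta^2$, and *direct* otherwise. Each depth occurs at most twice. Hence there are at most $2e^{t/\delta^2}$ direct contexts, and
$$\sum_{z\text{ pooled}}\kappa_z^{-1-\delta}\le(4/\delta)e^{-t/\delta}.\tag{14}$$

**Statistics.** We define $\widehat F^\pm_{abz}$ in three cases.

*Case 1: $z$ is pooled and $N_z\ge\Lambda_z/\delta^2$.* Take
$$j=\big\lfloor(1-3\delta)\sqrt{N_z\Lambda_z}/m\big\rfloor,\qquad k=mj.$$
Since $m\le t\le\delta^2\Lambda_z\le\delta^3\sqrt{N_z\Lambda_z}$, we have
$$t\le(1-4\delta)\sqrt{N_z\Lambda_z}\le k\le\delta N_z.\tag{15}$$
Use Lemma 6 with this $j$, and set $s=\delta\beta$. Let $\widehat F^\pm_{abz}$ be the estimator from Lemma 7, rescaled by four, of $\bar F^\pm_{abz}=\mathbb Ef^\pm_{ab}(V_{x_z})$. Here $\tau\le(1-2\delta)\sqrt{\Lambda_z}$ and $\sqrt m\le\delta\sqrt{\Lambda_z}$. Therefore
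$$\operatorname{Var}(\widehat F^\pm_{abz}\mid N_z)\le16e^{(\tau+\sqrt m)^2}\le16\kappa_z^{1-\delta}.\tag{16}$$

*Case 2: $z$ is direct and $N_z\ge1$.* Let $\widehat P_z$ be the empirical law and $\hat x_z=\widehat P_z^{1/2}$. Set $s=s_z=(2/\delta)\sqrt{t/N_z}$ and $\widehat F^\pm_{abz}=f^\pm_{ab}(\hat x_z)$.

*Case 3: all other contexts.* Set $\widehat F^-_{abz}=0$ and $\widehat F^+_{abz}=1$.

In Cases 2 and 3, put $\bar F^\pm_{abz}=\widehat F^\pm_{abz}$. The level-$t$ band has endpoints
$$\sum_z\nu_r(z)\sum_{a\ne b}q_d(a\mid z)q_d(b\mid z)\widehat F^\pm_{abz}\ \pm\ 3e^{-t}.\tag{17}$$

**Four events.** Each event below fails with probability at most $e^{-3t}$. We use $1/\delta\ge16$ and $e^t\ge\max\{2^{18}J^4/\delta,\,2^{m+1}\}$.

(E1) *Replacing $\widehat F^\pm$ by $\bar F^\pm$ changes each endpoint in (17) by at most $e^{-t}$, for all $d,r$.* Condition on the counts and apply Lemma 8 to each pair and sign. By (14) and (16), the largest change has $L^2$ norm at most $2^9J^2\delta^{-1/2}e^{-t/(2\delta)}$. Markov's inequality bounds the failure probability by $2^{18}J^4\delta^{-1}e^{2t-t/\delta}$.

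(E2) *In Case 2, $\angle(\hat x_z,x_z)\le s_z$.* Agrawal (2020) proves that the empirical law of $N$ draws on $m$ letters satisfies
$$\mathbb E\exp\{\lambda N\,\mathrm{KL}(\widehat P\|P)\}\le(1-\lambda)^{-(m-1)},\qquad0\le\lambda<1.$$
Jensen's inequality gives $\mathrm{KL}\ge-2\log\cos\angle\ge\angle^2$. With $\lambda=1/2$, a union bound gives failure probability at most $2e^{t/\delta^2}2^me^{-2t/\delta^2}$.

(E3) *Every pooled context with $n\pi_z\ge K\Lambda_z$ has $N_z\ge(1-\delta)n\pi_z$.* Chernoff's bound for one context is $e^{-\delta^2n\pi_z/2}\le\kappa_z^{-64}$. Sum using (14).

(E4) *Every direct context containing a cell outside $\mathcal U(t)$ has $N_z\ge n\pi_z/2$.* Such a context has $n\pi_z\ge I_{az}/4>32t/\delta^2$. The failure probability is therefore at most $2e^{t/\delta^2}e^{-4t/\delta^2}$.

The total failure probability is at most $4e^{-3t}\le\alpha e^{-t}/10$. Assume now that all four events hold.

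**Coverage.** In all three cases,
$$\bar F^-_{abz}-2e^{-t}\le D_{abz}\le\bar F^+_{abz}+2e^{-t}.$$
In Case 1, take expectations in (13) and apply Lemma 6(c). In Case 2, (E2) gives $O_a(\hat x_z)=0$ for every arm. Case 3 is immediate. By (E1), the band (17) covers the whole profile.

**Width.** Consider a cell $(a,z)\notin\mathcal U(t)$.

If $z$ is pooled, (E3) places it in Case 1. Either branch of (3) gives $(1-8\delta)\sqrt{I_{az}\Lambda_z}>t$. By (G4), (15) and (E3),
$$2kR_a(x_z)\ge(1-5\delta)\sqrt{I_{az}\Lambda_z}>\frac{1-5\delta}{1-8\delta}\,t\ge\frac{1+\delta}{1-2\delta}\,t.$$
Thus $R_a(x_z)>(1+\delta)\beta$. By (G2) and Lemma 6(b), $\mathbb EE_a(V_{x_z})\le e^{-t}$.

If $z$ is direct, then $I_{az}>Kt$. By (G4) and (E4), $R_a(x_z)>2s_z$. By (G2) and (E2), $E_a(\hat x_z)=0$.

Put $e_{az}=1$ on $\mathcal U(t)$ and $e_{az}=e^{-t}$ elsewhere. We have shown that $\bar F^+_{abz}-\bar F^-_{abz}\le3(e_{az}+e_{bz})$ in every context. The width of (17) is therefore at most
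$$6\sum_{a,z}w_{az}e_{az}+2e^{-t}+6e^{-t}\le6\sum_{\mathcal U(t)}w_{az}+14e^{-t}.$$

**Combining the levels.** Intersect $[0,1]$, the bands (17) for all integers $t\ge t_0$, and the GeoRARE band at error level $0.9\alpha$. Where the intersection is empty, report $\{0\}$. The total coverage error is at most $0.9\alpha+\sum_{t\ge1}\alpha e^{-t}/10\le\alpha$. This proves parts 1 and 2.

For part 3 we repeat the GeoRARE argument with a slightly sharper count bound. That band projects coordinate boxes of radius $\{\ell_{0.9\alpha}/(2N_{az})\}^{1/2}$ around the empirical cell laws, where $N_{az}$ is the cell count. By Hoeffding's inequality, all boxes cover with probability at least $1-0.9\alpha$.

Since $\ell_\alpha\ge\log8$, we have $\ell_{0.9\alpha}\le1.06\,\ell_\alpha$. Chernoff's bound gives $\mathbb P(N_{az}<0.53\,n\pi_{az})\le e^{-n\pi_{az}/8}$, because $0.47+0.53\log0.53>1/8$. Outside these count failures, every law in a covering box lies within $2\sqrt{\ell_\alpha/(n\pi_{az})}$ of $u_{az}$. Each cell with $n\pi_{az}\rho(u_{az})^2>4\ell_\alpha$ then has a single feasible signature. Pairs of such cells contribute no width, and all other pairs contribute at most their weight. This gives (1).

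Under the hypothesis of Corollary 2, $\mathcal U(t)$ is empty, so the corollary follows from (4). □

## B Proof of Theorem 3

### B.1 A line through the wall

Write the wall law as $u(c)$, where $u(x)$ puts mass $x$ on the distinguished vertex and scales the other coordinates proportionally. For small $x_0>0$, the signature is constant on $[c-x_0,c)$ and on $[c,c+x_0]$. Let $\Delta>0$ be the distance between its two values.

To change the signature of $u(x)$, one must move the distinguished coordinate to or across $c$, or move another coordinate by a fixed positive amount. Equality holds in (8) along the line. Hence, for $x$ close to $c$,
$$\sigma(u(x))=2\big|\sin(\arcsin\sqrt x-\arcsin\sqrt c)\big|=(1+o(1))\frac{|x-c|}{\sqrt{c(1-c)}},\tag{18}$$
while $\rho(u(x))=|x-c|$.

### B.2 Hiding an atom on the wall

**Lemma 9.** *Let $1/\delta\ge16$ be an integer. There is $C_0$, depending on $\delta$ and the wall, with the following property. Whenever $\Lambda,\iota\ge0$ and $\lambda\ge C_0(1+\Lambda+\iota)$, there are $s>0$ and finitely supported laws $G_0,G_1$ on $[c-x_0,c+x_0]$ such that:*

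*(a) $\lambda\sigma(u(x))^2\ge\iota$ on the support of $G_0$;*

*(b) $G_1\{c\}\ge\exp\{-(1+\delta)^6\sqrt{\iota\Lambda}-C_0(1+\iota)\}$;*

*(c) for every $N\ge0$, the $\chi^2$ divergence of the $G_1$-mixture of $\mathrm{Binomial}(N,x)$ from the $G_0$-mixture is at most*
$$16\delta^{-4}e^{-(1+\delta)\Lambda}\,e^{-\lambda s}(1+s)^N.$$

*Proof.* Use the coordinate $\theta$ defined by $x=c+\theta\sqrt{c(1-c)/\lambda}$. Set
$$\mu=(1+\delta)\sqrt\iota,\qquad\omega=\max\{1,\ \mu/\delta,\ \sqrt{(1+\delta)\Lambda}\},\qquad\Omega=\omega/\delta,$$
$$s=\frac{(1+\delta)\omega^2}{\lambda},\qquad l=\Big\lceil\frac{(2+\delta)\omega^2}{4\log(1+\delta)}\Big\rceil.$$
For large $C_0$, the range $|\theta|\le\Omega$ corresponds to an arbitrarily small neighborhood of $c$. We may therefore assume that, on this range,
$$|x-c|\le x_0,\qquad x(1-x)\ge c(1-c)\frac{1+\delta^2}{1+\delta},\qquad\sqrt\lambda\,\sigma(u(x))\ge\frac{|\theta|}{1+\delta}.\tag{19}$$
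The last inequality uses (18).

*Construction.* Let $y_0,\dots,y_l$ be the extremal points of the Chebyshev polynomial $\mathsf T_l$, transported to $[\mu^2,\Omega^2]$. Let $a_i$ be the Lagrange weights for extrapolation from these nodes to zero. They sum to one and alternate weakly in sign. Thus
$$1\le\Gamma:=\sum_i|a_i|=\mathsf T_l\Big(\frac{\Omega^2+\mu^2}{\Omega^2-\mu^2}\Big)\le\Big(\frac{\Omega+\mu}{\Omega-\mu}\Big)^l.$$
Let $\varsigma$ be the signed measure placing mass $a_i/2$ at each of $\theta=\pm\sqrt{y_i}$, and let $\mathsf D_0$ be the unit mass at $\theta=0$. Then $\mathsf D_0-\varsigma$ annihilates polynomials of degree at most $2l$.

Let $G_*$ be uniform on the grid $\{\pm i\delta\omega:1\le i\le\delta^{-2}\}$. Define the probability laws
$$G_0=\frac{G_*}2+\frac{|\varsigma|}{2\Gamma},\qquad G_1=G_0+\frac{\mathsf D_0-\varsigma}{2\Gamma}.$$

*Part (a).* The law $G_0$ is supported on $\mu\le|\theta|\le\Omega$, so (19) applies.

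*Part (b).* The law $G_1$ gives the wall mass at least $1/(2\Gamma)$. Since $\log(1+\delta)\ge2\delta/(2+\delta)$ and $\omega\ge1$, we have $l\le(1+\delta)^3\omega^2/(2\delta)$. Also $\Omega-\mu\ge\Omega/(1+\delta)$. Therefore
$$\log\Gamma\le\frac{2l\mu}{\Omega-\mu}\le(1+\delta)^4\mu\omega\le(1+\delta)^6\sqrt{\iota\Lambda}+(1+\delta)^4(\mu+\mu^2/\delta).$$
This proves (b) for large $C_0$.

*Part (c).* Let $b(\theta)\in\mathbb C^{N+1}$ be the vector of binomial probabilities, extended polynomially to complex $\theta$. Use the norm
$$\|f\|^2=\sum_i\frac{|f_i|^2}{\int b_i\,dG_0}.$$
The divergence in (c) equals $\|\int b\,d(G_1-G_0)\|^2$.

Consider the ellipse with foci $\pm\Omega$ and semiminor axis $\omega$. Its Bernstein parameter is $\delta+\sqrt{1+\delta^2}\ge1+\delta$. Every point $\theta$ on it is within $\omega\sqrt{1+\delta^2}$ of a grid point $\theta'$, and $G_0\{\theta'\}\ge\delta^2/4$. If $x,x'$ correspond to $\theta,\theta'$, the binomial theorem and (19) give
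$$\|b(\theta)\|^2\le\frac4{\delta^2}\sum_i\frac{|b_i(\theta)|^2}{b_i(\theta')}=\frac4{\delta^2}\Big(1+\frac{|x-x'|^2}{x'(1-x')}\Big)^N\le\frac4{\delta^2}(1+s)^N.$$

Expand $b(\theta)=\sum_k\mathbf c_k\mathsf T_k(\theta/\Omega)$. Cauchy's formula on the ellipse yields
$$\|\mathbf c_k\|\le(4/\delta)(1+\delta)^{-k}(1+s)^{N/2}.$$
The measure $G_1-G_0$ has total variation norm at most one and annihilates the terms with $k\le2l$. Summing the remaining terms and squaring bounds the divergence by $16\delta^{-4}(1+\delta)^{-4l}(1+s)^N$. Finally,
$$(1+\delta)^{-4l}\le e^{-\lambda s-\omega^2}\le e^{-\lambda s-(1+\delta)\Lambda}.\qquad\square$$

### B.3 From the hidden atoms to interval width

Choose $\delta$ as in Lemma 9 with $(1+\delta)^6\le1+\eta$, and fix an arm $a$. Give every other arm the law $u(c+x_0)$ in every context. By (5), these cells meet their floors when $C$ is large.

For each $z$, apply Lemma 9 with $(\lambda,\Lambda,\iota)=(n\pi_{az},\Lambda_z,\iota_{az})$ to obtain $G_{0z},G_{1z}$ and $s_z$. For $i=0,1$, draw $x_z\sim G_{iz}$ independently and set $u_{az}=u(x_z)$. Let $\bar{\mathbb P}_i$ be the resulting mixture law of the data. Every model in the support of the prior with $i=0$ meets all the floors.

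**The mixtures are close.** The cell counts have the same law under both mixtures. Given them, the contexts are independent, and the count of the distinguished vertex is sufficient for $x_z$. For any set $\mathcal Z$ of contexts, the multinomial generating function gives
$$\mathbb E\prod_{z\in\mathcal Z}(1+s_z)^{N_{az}}=\Big(1+\sum_{z\in\mathcal Z}\pi_{az}s_z\Big)^n\le\prod_{z\in\mathcal Z}e^{n\pi_{az}s_z}.$$
Conditionally on the counts, $1+\chi^2$ factorizes over contexts. Insert Lemma 9(c), expand the product, and use this inequality to obtain
$$1+\chi^2(\bar{\mathbb P}_1\|\bar{\mathbb P}_0)\le\prod_z\big(1+16\delta^{-4}\kappa_z^{-1-\delta}\big)\le C_1.\tag{20}$$
The constant $C_1$ depends only on $\delta$, since each depth occurs at most twice.

**Honesty forces width on the wall.** For fixed $(x_z)$,
$$\Theta_\Psi(d,r)=2\Delta^2\sum_zw_{az}\mathbf 1\{x_z<c\}.$$
Put $X=\sum_zw_{az}\mathbf 1\{x_z=c\}$. Moving all coordinates equal to $c$ slightly downward increases the target by exactly $2\Delta^2X$. It changes the data law by arbitrarily little in total variation. Under the unperturbed model, an honest interval $\mathcal I$ therefore contains both target values with probability at least $1-2\alpha$. Consequently, with $X$ distributed under the prior $i=1$,
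$$\bar{\mathbb P}_1\{|\mathcal I|\ge2\Delta^2y\}\ge(1-2\alpha)\mathbb P(X\ge y)\quad\text{for all }y>0.$$

By Cauchy–Schwarz and (20), every event satisfies $\bar{\mathbb P}_0(\cdot)\ge\bar{\mathbb P}_1(\cdot)^2/C_1$. Integrating over $y$ gives
$$W^*(d,r)\ge\frac{2\Delta^2(1-2\alpha)^2}{C_1}\,\mathbb E\min(X,X'),\tag{21}$$
where $X'$ is an independent copy of $X$.

**Evaluating the bound.** By Lemma 9(b), for $C\ge C_0$ we can only decrease the right side of (21) by taking $X=\sum_zw_{az}B_z$, with independent $B_z\sim\mathrm{Bernoulli}(\epsilon_{az})$. First, $\min(X,X')\ge\sum_zw_{az}B_zB'_z$, which has mean $\sum_zw_{az}\epsilon_{az}^2$.

Second, put $\bar\nu=\max_z\nu_r(z)$. Then $\operatorname{Var}X\le\bar\nu\,\mathbb EX$, so
$$\mathbb E\min(X,X')=\mathbb EX-\tfrac12\mathbb E|X-X'|\ge\mathbb EX-\sqrt{\bar\nu\,\mathbb EX/2}\ge\tfrac12(\mathbb EX-\bar\nu).$$
Average each of the two resulting bounds over the $J$ choices of $a$. Enlarging $C$ proves (6). □

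## C Proofs of Corollaries 4 and 5

The band has width at most $D^2$. Hence (4) implies, for integers $t\ge t_0$,
$$\mathbb E(U-L)\le D^2\Big\{6\sum_{\mathcal U(t)}w_{az}+15e^{-t}\Big\}.\tag{22}$$

**Corollary 4.** Take $\eta=1/2$ and $C\ge K$. Under (5), a cell belongs to $\mathcal U(t)$ only if $\iota_{az}\le T_z(t)$. In either branch of (3), this implies $\iota_{az}+\sqrt{\iota_{az}\Lambda_z}\le2Kt$. Therefore $\sum_{\mathcal U(t)}w_{az}\le Be^{2Kt}$.

Choose $t=\lfloor\log(1/B)/(2K+1)\rfloor$. If $t\ge t_0$, the bound (22) is at most a constant times $B^{1/(2K+1)}$. If $t<t_0$, the trivial bound $D^2$ has the same form.

For the lower bound, there is a constant $C'\ge1$ with
$$\epsilon_{az}^2\ge e^{-C'}\exp\{-C'(\iota_{az}+\sqrt{\iota_{az}\Lambda_z})\}.$$
Since $\sum w_{az}\le1$, Jensen's inequality gives $\sum w_{az}\epsilon_{az}^2\ge e^{-C'}B^{C'}$. Now apply (6). □

**Corollary 5.** Put $x=\sqrt{I\log S}$. In the range of (7), we have $x\to\infty$, $x=o(\log S)$ and $1+I=o(x)$. For each fixed $\eta$, condition (5) eventually holds, and so does $n\pi_z\ge K\Lambda_z$.

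Fix $\eta<1/3$ and take $t=\lfloor(1-3\eta)x\rfloor$. For large $S$, a context with $\kappa_z>S^{1-\eta}$ has $\Lambda_z\ge Kt$ and $(1-\eta)\sqrt{I\Lambda_z}>t$. Its cells are therefore outside $\mathcal U(t)$. By diffuseness, the remaining contexts have mass at most $S^{-b}=o(e^{-t})$. So (22) gives
$$\limsup x^{-1}\log W^*\le-(1-3\eta).$$

For the converse, $\Lambda_z\le\log S$ gives $\epsilon_{az}\ge\exp\{-(1+\eta+o(1))x\}$ uniformly over cells. The largest context weight occurs at depth one, so diffuseness makes it polynomially small in $S$. It is negligible in the second term of (6), and
$$\liminf x^{-1}\log W^*\ge-(1+\eta).$$
Letting $\eta\downarrow0$ proves (7). One band attains this rate: intersect the bands of Theorem 1 with parameters $\eta_i=2^{-i}$ and error levels $\alpha2^{-i}$, for $i\ge1$.

If $I\log S$ stays bounded, then $B$ stays bounded away from zero. Corollary 4 gives the final assertion. □
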